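# Explaining Scoring Rules in a Constant Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

An axiomatic characterization of a voting rule can be turned into explanations of its outcomes, but the known explanations grow with the number $m$ of alternatives. For the Borda rule, Peters et al. [2020] prove a tight $\Theta(m^2)$ bound in their axiom system and ask for a system that does better. We show that the classical axioms already do. Our main result is a bounded-length version of the Smith–Young theorem: in any ballot format, if two profiles have the same score differences under all scoring rules, then an *absolute constant* number of instances of neutrality, reinforcement and homogeneity force them to have the same winners. Consequently, Borda, plurality and approval outcomes have explanations of constant length whenever the number of voters is polynomial in $m$, and the defeat of any given alternative has one in every election. Moreover, for ranked ballots, every outcome forced by these three axioms and an arbitrary consistent set of precedents has an explanation of length $O(m^2)$. We also prove matching lower bounds.

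## 1 Introduction

A voter who asks why an alternative won is usually shown the tally. Cailloux and Endriss [2016] proposed a more persuasive answer: apply normative axioms to the actual election and to hypothetical ones, until only one outcome remains possible.

Such an answer is useful only if it is short. Peters, Procaccia, Psomas and Zhou [2020] showed that Borda outcomes need $\Theta(m^2)$ steps in a natural system of seven axioms. They also proved a general lower bound: as the number of voters grows, the length is at least proportional to the dimension of the linear space in which the axiomatization operates. They left open whether other axiomatizations can explain outcomes when $m$ is large.

**Applications** The question comes from virtual democracy, where the predicted preferences of a modest number of stakeholders are aggregated over hundreds of alternatives [Lee et al., 2019]. There the number $n$ of voters is at most polynomial in $m$. We would like an answer that covers this regime, and that is not tied to one rule or one kind of ballot.

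**Our Approach** We introduce no new axioms. The standard characterizations of scoring rules rest on *neutrality* and *reinforcement* [Smith, 1973, Young, 1974, 1975, Myerson, 1995, Pivato, 2013]. In the framework of Peters et al., neutrality enters only through its consequences for single, symmetric profiles. We use it to connect different profiles.

For example, suppose that renaming all alternatives along a cycle changes a profile only by adding and removing blocks of votes already known to be complete ties. By reinforcement, the set of winners does not change. By neutrality, it is shifted along the cycle. Hence every alternative wins. This argument has constant length, but it performs a telescoping sum of $m$ terms. We prove that two such arguments, along cycles whose union has large girth, can replace the dimension-by-dimension part of a characterization proof.

Following Boixel and Endriss [2020], we regard an explanation as a set of axiom instances. Their work, and that of Boixel and de Haan [2021] and Nardi et al. [2022], concerns the problem of finding such sets. Contet et al. [2024] study a different kind of explanation, namely a part of the profile that determines the winner. We know of no earlier length bound for scoring rules that is independent of $m$.

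**Our Results** Theorem 1, our main result, says that all information in a profile other than its scores can be discarded in $O(1)$ steps. For ranked ballots, the discarded space has dimension $m!-(m-1)^2$.

Section 4 derives general bounds from it. Theorem 2 covers every axiomatization that adds a cancellation axiom and any set of prescribed outcomes to neutrality and reinforcement. Theorem 3 covers the classical case, in which cancellation singles out one scoring rule up to sign. Theorem 4 gives matching lower bounds. For Borda, plurality and approval voting, the resulting length is $\Theta(\min\{m,\log_m(mn)\})$, which is constant when $n\le m^{O(1)}$.

## 2 Preliminaries

### 2.1 Basic Terminology

Let $\mathcal A$ be a set of $m\ge2$ alternatives and $G$ its symmetric group. A *ballot format* is a finite nonempty set $\mathcal B$ on which $G$ acts, such as the rankings, the weak orders, or the nonempty approval sets. Let $U=\mathbb Q^{\mathcal B}$. A *profile* is a nonzero vector $\mathbf R\in\mathbb N^{\mathcal B}$, and $\mathbf u$ is the profile containing each ballot once. A *voting rule* $f$ maps each profile to a nonempty subset of $\mathcal A$.

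Let $V$ be $\mathbb Q^{\mathcal A}$ modulo constant vectors. A *scoring map* is a linear map $s:U\to V$ that commutes with $G$. It defines the rule $f_s(\mathbf R)=\arg\max s(\mathbf R)$. On rankings, these are the positional scoring rules with rational weights. We say that $s$ has *range $M$* if the image of each ballot has a representative in $\{0,\dots,M\}^{\mathcal A}$.

### 2.2 Explainability Framework

The three *structural* axioms have the following instances.

1. **NEUT**: $f(\sigma\mathbf R)=\sigma f(\mathbf R)$, for a given $\mathbf R$ and $\sigma\in G$.
2. **REINF**: if $f(\mathbf R)\cap f(\mathbf R')\neq\emptyset$, then $f(\mathbf R+\mathbf R')=f(\mathbf R)\cap f(\mathbf R')$, for given $\mathbf R,\mathbf R'$.
3. **HOM**: $f(k\mathbf R)=f(\mathbf R)$, for a given $\mathbf R$ and positive integer $k$.

**HOM** is a consequence of **REINF**; like Peters et al., we count multiplying a profile as a single step. Two further axioms have parameters: a $G$-invariant subspace $Z\subseteq U$ containing $\mathbf u$, and a set $\mathcal P$ of profile–outcome pairs, called *precedents*.

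4. **CANC**: $f(\mathbf R)=\mathcal A$, for a given profile $\mathbf R\in Z$.
5. **INIT**: $f(\mathbf P)=B$, for a given $(\mathbf P,B)\in\mathcal P$.

We write $\mathcal S(Z,\mathcal P)$ for these five axioms. If $Z=\mathbb Q\mathbf u$, then **CANC** adds nothing to **NEUT**. In Young's [1974] characterization of Borda, $Z$ consists of the vectors with all majority margins zero, and $\mathcal P$ is *faithfulness*: a lone voter's favorite wins.

An *explanation* of a statement about $f$ is a finite set of instances such that every voting rule satisfying them satisfies the statement. Its *length* is the number of instances.

Each of our instances is one formula in the propositional language of Peters et al., and our length agrees up to a constant factor with the length of their proofs from these formulas. One convention differs. They list a separate reinforcement instance for each pair of possible outcomes, whereas our instance covers all outcomes at the given profiles. We need this in order to reason about a profile before its winners are known. Their lower bound is unaffected by the change, because it allows unlimited use of reinforcement.

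All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 A Constant Upper Bound for Neutrality and Reinforcement

Let $N\subseteq U$ be the common kernel of all scoring maps. For rankings, $\mathbf R-\mathbf R'\in N$ whenever each alternative occupies each position equally often in $\mathbf R$ and $\mathbf R'$. The characterizations cited above imply that a neutral, reinforcing rule cannot distinguish two such profiles. We show that this has a proof of bounded length.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $m$, every ballot format, and all profiles with $\mathbf R-\mathbf R'\in N$, the statement $f(\mathbf R)=f(\mathbf R')$ has an explanation consisting of at most $C$ structural instances.*

*Proof sketch.* Apart from symmetric vectors, $N$ is spanned by double differences $(1-(a\,b))(1-(c\,d))y$. For any fixed set $T$, every sum of double differences with $a,b\in T$ and $c,d\notin T$ can be shown to be a tie in $O(1)$ steps. A bounded number of sets cannot split all quadruples in this way. However, each of two cycles supplies relations among the remaining quadruples. For well-chosen cycles and sets, these relations have no circular dependencies, so they account for everything that remains. The full proof is in Appendix A. $\square$

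## 4 General Upper and Lower Bounds

### 4.1 Mathematical Framework

With neutrality available, the length of explanations is governed by the following parameter.

**Definition 1.** *The* rank *$r$ of $Z$ is the dimension of the space of scoring maps that vanish on $Z$.*

For rankings, $r\le m-1$. Young's cancellation axiom has rank one, although the space of majority margins has dimension $\binom m2$.

**Definition 2.** *$\mathcal S(Z,\mathcal P)$ is a* Young-type axiomatization *of $f_s$ if $Z$ has rank one, $s$ vanishes on $Z$, $f_s$ satisfies all precedents, and some precedent has an outcome other than $\mathcal A$.*

### 4.2 Theorem Statements

The first consequence of Theorem 1 is that any outcome the axioms force has a short explanation. The set $\mathcal P$ may be infinite, and the axioms need not characterize a rule.

**Theorem 2.** *Suppose that some voting rule satisfies $\mathcal S(Z,\mathcal P)$, and that every such rule has $f(\mathbf R)=A$. Then $f(\mathbf R)=A$ has an explanation of length $O(m(r+1))$. For rankings, this is $O(m^2)$.*

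For Young-type axiomatizations, explanations can have far fewer steps than there are alternatives.

**Theorem 3.** *Consider a Young-type axiomatization of $f_s$, where $s$ has range $M$, and let $\mathbf R$ have $n$ voters.*

*(a) For every $b\notin f_s(\mathbf R)$, the statement $b\notin f(\mathbf R)$ has an explanation of length $O(1)$.*

*(b) The statement $f(\mathbf R)=f_s(\mathbf R)$ has an explanation of length $O(\min\{m,\log_m(mnM)\})$.*

Both theorems are proved in Appendix B. The idea for 3(b) is to write the score deficits in a base close to $\sqrt m$, and to handle one digit of all $m$ deficits at once by another argument along a cycle.

**Theorem 4.** *Let $\mathcal P$ be finite and satisfied by $f_s$, where $s$ vanishes on $Z$.*

*(a) At some profile, every explanation of the outcome from $\mathcal S(Z,\mathcal P)$ has length at least $r(m-1)$.*

*(b) Suppose the axiomatization is Young-type, $s$ has range $m$, $|\mathcal P|\le m^m$, and $s$ is nonzero on at least half of the ballots. Draw $n$ ballots independently and uniformly. With probability tending to $1$ as $n\to\infty$, uniformly in $m$, every explanation of the outcome has length $\Omega(\min\{m,\log_m(mn)\})$.*

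The proof, in Appendix C, shows that an explanation determines the scores of the profile it explains, and then counts explanations.

### 4.3 Implications for Prominent Voting Rules

Each of the following rules is characterized by the structural axioms, faithfulness, and one more axiom:

- Borda, with pairwise cancellation [Young, 1974];
- approval voting, with cancellation of equal approval counts [Fishburn, 1979];
- plurality, with tops-only [Sekiguchi, 2012].

**Corollary 1.** *Under each of these axiomatizations, every outcome has an explanation of length $O(\min\{m,\log_m(mn)\})$, which is optimal for almost every profile. The defeat of any given alternative has an explanation of length $O(1)$.*

Peters et al. also mention Smith's [1973] characterization of Borda by the axiom that a Condorcet loser never wins. They note that its use of continuity does not fit their framework. When the Borda winner is unique, continuity can be dispensed with.

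**Corollary 2.** *From the structural axioms and the Condorcet loser axiom, the defeat of any Borda loser has an explanation of length $O(1)$. Hence a unique Borda winner has an explanation of length $O(m)$.*

The corollaries are proved in Appendix D.

## 5 Discussion

For Young-type axiomatizations, the cost of an explanation comes from the numerical precision of the scores. The number of alternatives and the number of possible ballots are not obstacles in themselves. Even with unboundedly many voters, Young's axioms explain Borda in $\Theta(m)$ steps.

Our results are asymptotic. The proof of Theorem 1 uses tens of thousands of elementary cancellations, and we have not optimized this number.

We also count steps and do not charge for the size of the hypothetical profiles. For Borda, these profiles can be kept to polynomial bit size. Appendices A.2–A.4 apply to any finite-dimensional $G$-module, in particular to margin matrices, where the required decomposition is a linear system in $O(m^2)$ unknowns. After scaling, each margin matrix is realized by $O(m^2)$ distinct rankings [McGarvey, 1953], and profiles with equal margins are linked in $O(1)$ steps [Peters et al., 2020, Lemma 4].

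Two questions remain open: how small the constant can be made, and whether rules that output rankings, such as Kemeny's, have short explanations.

## Broader Impact

This work is theoretical. A short explanation shows that an outcome follows from the axioms. Whether people understand it, or accept the axioms, is an empirical matter.

## A Proof of Theorem 1

### A.1 Virtual Profiles

Like Young [1974, 1975], we allow negative and fractional votes. A *virtual rule* $F$ maps each $x\in U$ to a nonempty subset of $\mathcal A$. *Virtual instances* are instances of axioms 1–5 with arbitrary vectors in place of profiles, and with any positive rational multiplier in **HOM**.

**Lemma 1.** *If $t$ virtual instances imply a statement about the outcomes at up to two profiles, then the statement has an explanation of length $O(t+1)$. If the virtual instances are structural, so is the explanation.*

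*Proof.* Choose positive integers $K,L$ such that $\hat x=Kx+L\mathbf u$ has positive integer entries for every vector $x$ mentioned. Given $f$, put $F(x)=f(\hat x)$ for these vectors. We derive each virtual instance for $F$ from $O(1)$ instances for $f$.

By **NEUT** with an $m$-cycle, every positive multiple of $\mathbf u$ has outcome $\mathcal A$. By **REINF**, adding such a multiple changes no outcome. Virtual **REINF** now follows from $\hat x+\hat y=\widehat{x+y}+L\mathbf u$. Virtual **HOM**, for $y=(p/q)x$, follows from $q\hat y+pL\mathbf u=p\hat x+qL\mathbf u$. Virtual **NEUT** and **CANC** follow from $\widehat{\sigma x}=\sigma\hat x$ and $\mathbf u\in Z$.

Finally, for a profile $\mathbf R$ we get $F(\mathbf R)=f(K\mathbf R)=f(\mathbf R)$. This gives **INIT** and transfers the conclusion to $f$. $\square$

Throughout Appendices A and B, a *step* is a virtual instance. Call $x$ a *tie* if $F(x)=\mathcal A$. A vector fixed by an $m$-cycle, such as $0$, is a tie in one step. Adding a tie preserves any outcome, also in one step.

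### A.2 Two Ways to Prove a Tie

Part (a) below uses an idea of Hansson and Sahlquist [1976]: combine a profile with renamed copies in which a supposed winner keeps its name.

**Lemma 2.** *(a) If $\sigma^2=\tau^2=1$ and $\sigma,\tau$ have disjoint supports, then any $x=(1-\sigma)(1-\tau)y$ is a tie in $O(1)$ steps.*

*(b) If $\rho$ is an $m$-cycle and $(\rho-1)x$ is a tie, then $x$ is a tie in two more steps.*

*Proof.* (a) We have $\sigma x=\tau x=-x$. Any $a\in F(x)$ is fixed by $\sigma$ or by $\tau$, so $a\in F(-x)$ by **NEUT**. Hence $F(x)\cap F(-x)=F(0)=\mathcal A$.

(b) We have $\rho F(x)=F(\rho x)=F(x+(\rho-1)x)=F(x)$. The only nonempty $\rho$-invariant set is $\mathcal A$. $\square$

A *quartet* is a tuple $Q=(a,b,c,d)$ of distinct alternatives. Put
$$D_Q=(1-(a\,b))(1-(c\,d)),$$
so that $\sigma D_Q=D_{\sigma Q}\,\sigma$ for all $\sigma\in G$. A set $T$ *splits* $Q$ if $a,b\in T$ and $c,d\notin T$. Let $W_T$ be the sum of the subspaces $D_QU$ over all $Q$ split by $T$.

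**Lemma 3.** *Every $x\in W_T$ is a tie in $O(1)$ steps.*

*Proof.* Assume $T$ splits some quartet, since otherwise $x=0$. The group $\mathrm{Sym}(T)$ is generated by three elements $\sigma_1,\sigma_2,\sigma_3$ of order at most two: two reflections whose product is a cycle through $T$, and a transposition of neighbors on that cycle. Choose $\tau_1,\tau_2,\tau_3$ likewise for $\mathcal A\setminus T$.

By the identity $1-\sigma_i\pi=(1-\sigma_i)\pi+(1-\pi)$ and induction on word length, every $\pi\in\mathrm{Sym}(T)$ satisfies
$$1-\pi\in\textstyle\sum_i(1-\sigma_i)\,\mathbb Q[\mathrm{Sym}(T)].$$
The same holds on the complement, and the two groups commute. Therefore $W_T\subseteq\sum_{i,j}(1-\sigma_i)(1-\tau_j)U$. So $x$ is a sum of nine vectors covered by Lemma 2(a). $\square$

### A.3 Choosing the Cycles and the Sets

The next lemma is a switching argument in the manner of Erdős and Sachs [1963].

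**Lemma 4.** *Let $m\ge3^5$ and $\ell=\lfloor\log_3m\rfloor-2$. There are two Hamilton cycles on $\mathcal A$ whose union, as a multigraph, has girth greater than $\ell$.*

*Proof.* Fix a Hamilton cycle $H_1$. Choose $H_2$ to maximize the girth $g$ of the union $\Gamma$ and, subject to that, to minimize the number of cycles of length $g$. Suppose $g\le\ell$.

Since $g<m$, a shortest cycle contains an edge $ab$ of $H_2$. Orient $H_2$ so that $b$ follows $a$. Fewer than $2\cdot3^{\ell+1}<m$ vertices lie within distance $\ell+1$ of $a$. Take $c$ outside this ball, and let $d$ follow $c$ on $H_2$. The distance between $\{a,b\}$ and $\{c,d\}$ is at least $\ell$.

Replace $ab,cd$ by $ac,bd$. This keeps $H_2$ Hamiltonian and destroys a cycle of length $g$. Consider any cycle through a new edge. If it contains a path of old edges from $\{a,b\}$ to $\{c,d\}$, its length exceeds $\ell$. Otherwise it contains both new edges and an old path from $a$ to $b$. That path formed a cycle of $\Gamma$ with the deleted edge $ab$, so the new cycle has length at least $g+1$. In both cases it is longer than $g$, contradicting the choice of $H_2$. $\square$

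Given $m$-cycles $\rho_1,\rho_2$, a *walk* is a sequence of quartets in which each is obtained from the previous one by one of the letters $\rho_1^{\pm1},\rho_2^{\pm1}$, and no letter is immediately followed by its inverse.

**Lemma 5.** *For every $m\ge4$ there are $m$-cycles $\rho_1,\rho_2$ and $k=2100$ sets $T_1,\dots,T_k$ such that every infinite walk contains a quartet split by some $T_j$.*

*Proof.* Choose the $T_j$ independently and uniformly at random. Each splits a given quartet with probability $1/16$. If $m<3^5$, then $m^4(15/16)^k<1$, so some choice splits every quartet, and any cycles will do.

Otherwise, obtain $\rho_1,\rho_2$ by orienting the cycles of Lemma 4. Consider a walk $Q_0,\dots,Q_\ell$. Each of its four coordinates follows a non-backtracking walk in $\Gamma$, and so never repeats a vertex. Thus each alternative occurs in at most four of the quartets, and each quartet meets at most twelve others. We can therefore select at least $\ell/13$ pairwise disjoint quartets. The probability that none of them is split is at most $(15/16)^{k\ell/13}$.

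Since $\ell\ge3$, we have $m<3^{\ell+3}\le9^\ell$. So there are at most $m^44^\ell\le(4\cdot9^4)^\ell$ such walks. As $4\cdot9^4\cdot(15/16)^{2100/13}<1$, the union bound completes the proof. $\square$

### A.4 The Decomposition

For $m\ge4$, fix these cycles and sets, and define
$$W=\sum_{j=1}^kW_{T_j},\qquad W_i=\{x\in U:(\rho_i-1)x\in W\}\quad(i=1,2).$$
By Lemmas 2(b) and 3, every vector of $W^*=W+W_1+W_2$ is a tie in $O(1)$ steps. The following argument resembles the peeling decoder for erasure codes [Luby et al., 2001].

**Lemma 6.** *$D_QU\subseteq W^*$ for every quartet $Q$.*

*Proof.* Call $Q$ *bad* if this fails, and *split* if some $T_j$ splits it. Split quartets are not bad.

Let $Q$ be bad and $i\in\{1,2\}$. By Lemma 5 there are integers $\alpha<0<\beta$ such that $\rho_i^\alpha Q$ and $\rho_i^\beta Q$ are split. Take them closest to zero. For any $y\in U$, put
$$x=\sum_{h=\alpha}^{\beta-1}\rho_i^hD_Qy=\sum_{h=\alpha}^{\beta-1}D_{\rho_i^hQ}\,\rho_i^hy .$$
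Telescoping gives
$$(\rho_i-1)x=D_{\rho_i^\beta Q}\,\rho_i^\beta y-D_{\rho_i^\alpha Q}\,\rho_i^\alpha y\in W,$$
so $x\in W_i$.

Suppose no $\rho_i^hQ$ with $\alpha<h<\beta$ and $h\ne0$ is bad. Then all terms of $x$ with $h\neq0$ lie in $W^*$, and hence so does $D_Qy$. Since $y$ was arbitrary, this contradicts the badness of $Q$.

Thus, for either $i$, from any bad quartet we can reach a bad quartet by a nonempty run of the letter $\rho_i$ or of the letter $\rho_i^{-1}$, without meeting a split quartet. Alternating $i=1,2,1,\dots$ produces an infinite walk with no split quartet. This contradicts Lemma 5. $\square$

We finish by viewing $U$ as a $G$-module, as Daugherty et al. [2009] do. We use the following standard facts [Sagan, 2001].

- Rational $G$-modules are direct sums of the absolutely irreducible modules $S^\lambda$, where $\lambda$ is a partition of $m$. The module $S^{(m)}$ is trivial, and $S^{(m-1,1)}\cong V$.
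- $S^\lambda\otimes\mathrm{sgn}\cong S^{\lambda'}$, where $\lambda'$ is the conjugate partition.
- (Young's rule.) $S^\lambda$ has a nonzero vector fixed by a Young subgroup of type $\mu$ if and only if $\lambda$ dominates $\mu$.

**Lemma 7.** *Every $x\in N$ is a tie in $O(1)$ structural steps.*

*Proof.* By Schur's lemma, $N$ is the sum of the irreducible submodules of $U$ that are not isomorphic to $V$. If $m\le3$, an $m$-cycle acts trivially on all of them, and one step suffices.

Let $m\ge4$, and let $Y\cong S^\lambda$ be a nontrivial such submodule. Then $\lambda_1\le m-2$, so $\lambda'$ dominates $(2,2,1^{m-4})$. Hence $Y$ contains a nonzero vector negated by two disjoint transpositions, and $D_QY\ne0$ for some $Q$. The space $\sum_QD_QY$ is a nonzero submodule of $Y$, so it equals $Y$. By Lemma 6, $Y\subseteq W^*$.

Thus $x$ is the sum of a $G$-invariant vector and a vector of $W^*$. Both are ties in $O(1)$ steps. $\square$

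*Proof of Theorem 1.* By Lemma 7, $\mathbf R-\mathbf R'$ is a tie in $O(1)$ steps. Add it to $\mathbf R'$ and apply Lemma 1. $\square$

## B Proofs of Theorems 2 and 3

### B.1 Score Tables

Let $s_1,\dots,s_r$ be a basis of the scoring maps that vanish on $Z$, and let $\Phi=(s_1,\dots,s_r):U\to V^r$. The module $U/(N+Z)$ is a sum of copies of $V$, and $\mathrm{End}_G(V)=\mathbb Q$. So $\Phi$ is surjective with kernel $N+Z$. Using $\Phi$, we identify $V^r$ with a $G$-invariant complement of this kernel. Lemma 7 and **CANC** then give
$$F(\mathbf R)=F(\Phi(\mathbf R))\quad\text{in }O(1)\text{ steps.}\tag{1}$$

We regard an element of $V^r$ as a *table* $X:\mathcal A\to\mathbb Q^r$, taken modulo constant functions. For $q\in\mathbb Q^r$, the table $1_Tq$ equals $q$ on $T$ and $0$ elsewhere. Fix distinct alternatives $a_0,b_0$. Call $q$ *positive*, *null* or *negative* if $F((1_{a_0}-1_{b_0})q)$ is $\{a_0\}$, $\mathcal A$ or $\{b_0\}$, respectively.

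**Lemma 8.** *Each application of the following takes $O(1)$ structural steps.*

*(a) Every $q$ is positive, null or negative. For $a\ne b$, the outcome at $(1_a-1_b)q$ is then $\{a\}$, $\mathcal A$ or $\{b\}$, respectively. For $\emptyset\ne T\subsetneq\mathcal A$, the outcome at $1_Tq$ is $T$, $\mathcal A$ or $T^c$, respectively.*

*(b) Positive scaling preserves the sign, and negation reverses it. A sum of two null vectors is null. A positive vector plus a positive or null vector is positive.*

*(c) Let $a\in F(X)$ and $b\neq a$. Then $X(a)-X(b)$ is null if $b\in F(X)$, and positive otherwise.*

*Proof.* (a) A permutation with orbits $T$ and $T^c$ fixes both $1_Tq$ and $1_{T^c}q$. So each of their outcomes is $T$, $T^c$ or $\mathcal A$. The two tables sum to zero, so by **REINF** their outcomes are disjoint or both $\mathcal A$. The pair of outcomes is therefore $(T,T^c)$, $(\mathcal A,\mathcal A)$ or $(T^c,T)$.

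Take $a\in T$ and $b\notin T$, and let $T'=(a\,b)T^c$. Modulo constants, $1_Tq+1_{T'}q=(1_a-1_b)q$. By **NEUT** and **REINF**, the outcome at this table in the three cases is $T\cap T'=\{a\}$, then $\mathcal A$, then $T^c\cap T'^c=\{b\}$. One instance of **NEUT** moves $(a,b)$ to any other ordered pair, including $(a_0,b_0)$.

(b) Apply **HOM**, **NEUT** with $(a_0\,b_0)$, and **REINF** to the defining tables.

(c) Let $q=X(a)-X(b)$. Then $X=(a\,b)X+(1_a-1_b)q$, and $b$ wins at $(a\,b)X$. If $q$ were negative, **REINF** would give $F(X)=\{b\}$, which is false. If $q$ is null, then $F(X)=F((a\,b)X)\ni b$. If $q$ is positive and $b\in F(X)$, then $a$ wins at both summands, so $F(X)=\{a\}$, a contradiction. $\square$

### B.2 Proof of Theorem 2

The set of voting rules is a product of finite sets, and each instance depends on finitely many coordinates. By compactness, finitely many precedents already force $f(\mathbf R)=A$. So we may assume that $\mathcal P$ is finite.

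For each $(\mathbf P,B)\in\mathcal P$, each $a\in B$ and each $b\ne a$, form the vector $\Phi(\mathbf P)(a)-\Phi(\mathbf P)(b)$. Put it in a set $E$ if $b\in B$, and in a set $\Pi$ otherwise. By (1) and Lemma 8(c), each member of $E$ is null, and each member of $\Pi$ is positive, in $O(1)$ steps.

Let $\Lambda=\operatorname{span}E$. No nontrivial nonnegative combination of $\Pi$ lies in $\Lambda$. Such a vector would be both positive and null, and by Lemma 1 the axioms would be unsatisfiable. By Gordan's theorem in $\mathbb Q^r/\Lambda$, the set
$$\mathcal W=\{w\in\Lambda^\perp: w\cdot q>0\text{ for all }q\in\Pi\}$$
is nonempty. For each $w\in\mathcal W$, the rule with scoring map $\sum_iw_is_i$ satisfies all the axioms, so it elects $A$ at $\mathbf R$.

Fix $a\in A$, and for $b\ne a$ let $q_b=\Phi(\mathbf R)(a)-\Phi(\mathbf R)(b)$.

- If $b\in A$, then $w\cdot q_b=0$ on $\mathcal W$. Since $\mathcal W$ is open in $\Lambda^\perp$, we have $q_b\in\Lambda$. So $q_b$ is a linear combination of at most $r$ members of $E$.
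- If $b\notin A$, then $w\cdot q_b>0$ on $\mathcal W$, so $q_b\notin\Lambda$. Also $w\cdot q_b\geq0$ on the closure of $\mathcal W$, so Farkas' lemma gives $q_b\in\Lambda+\operatorname{cone}\Pi$. By Carathéodory's theorem, $q_b$ is a positive combination of at most $r$ members of $E\cup(-E)\cup\Pi$. At least one of them is in $\Pi$.

By Lemma 8(b), $O(r+1)$ steps show that $q_b$ is null in the first case and positive in the second. Finally,
$$\Phi(\mathbf R)=\sum_{b\ne a}1_{\mathcal A\setminus\{b\}}\,q_b .$$
By Lemma 8(a), the summand for $b$ has outcome $\mathcal A$ if $b\in A$, and $\mathcal A\setminus\{b\}$ otherwise. These outcomes intersect in $A$. Repeated **REINF**, (1) and Lemma 1 complete the proof. $\square$

### B.3 Proof of Theorem 3

Take $\Phi=s$, so that tables are score vectors and each $q$ is a number. Apply (1) and Lemma 8(c) to a winner and a loser of a precedent whose outcome is not $\mathcal A$. This shows that some number greater than zero is positive in the sense of Lemma 8. By Lemma 8(b), any given number then has its usual sign, in $O(1)$ steps.

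For part (a), let $a\in f_s(\mathbf R)$. If $b\in F(\mathbf R)$, then (1) and Lemma 8(c) make the negative number $s(\mathbf R)(b)-s(\mathbf R)(a)$ null or positive. This is a contradiction.

For part (b), a *deficit vector* is a function $g:\mathcal A\to\mathbb N$ that vanishes somewhere. Its *levels* are its nonempty fibers. Call $g$ *settled* if $F(-g)=g^{-1}(0)$. By (1), it suffices to settle $\max s(\mathbf R)-s(\mathbf R)$, whose entries are at most $nM$. We use two observations.

- A positive combination of settled vectors with a common zero is settled, in $O(1)$ steps per term.
- $F(-g)$ is a union of levels of $g$. This is one instance of **NEUT**, for a permutation whose orbits are the levels.

**Vectors with few levels.** The indicator of a proper subset is settled in $O(1)$ steps, by Lemma 8(a). A deficit vector with $j$ levels is a positive combination of $j-1$ indicators of sets $\{g\ge h\}$ with $h>0$. So it is settled in $O(j)$ steps. This proves the $O(m)$ bound, and we may now assume $m\ge5$.

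**Gapless vectors.** Call $g$ *gapless* if its set of values is $\{0,1,\dots,h\}$ for some $h$. We settle such a vector in $O(1)$ steps. Assume $h\ge1$.

List the alternatives as $a_1,\dots,a_m$ in nondecreasing order of $g$, and let $\rho$ be the cycle $a_i\mapsto a_{i+1}$. The vector $v=g-\rho g$ equals $-h$ at $a_1$. It equals $1$ on the set $J$ of first members of the positive levels, and $0$ elsewhere. It has at most three values, so $F(v)=J$ in $O(1)$ steps.

Suppose $F(-g)$ contains a positive level. Then it meets $J$, and
$$\rho F(-g)=F(-\rho g)=F(-g+v)=F(-g)\cap J .$$
Comparing cardinalities gives $F(-g)\subseteq J$ and $\rho F(-g)=F(-g)$. The latter forces $F(-g)=\mathcal A$, but $a_1\notin J$. Hence $F(-g)$ is the zero level.

**Vectors with small entries.** Let $\kappa=\lceil\sqrt m\rceil-1\ge2$. We settle any deficit vector $g$ with entries below $\kappa$ in $O(1)$ steps.

Since $m>\kappa^2$, some level $g^{-1}(j)$ has more than $\kappa$ members. Mark $\kappa$ of them, $c_0,\dots,c_{\kappa-1}$. Every level still has an unmarked member. Define
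$$g'(c_i)=i,\qquad g^+(c_i)=\max(i-j,0),\qquad g^-(c_i)=\max(j-i,0).$$
On unmarked alternatives, let $g'=g$ and $g^+=g^-=0$. All three vectors are gapless, hence settled, and they vanish at an unmarked zero of $g$. So $g+g^+=g'+g^-$ is settled.

Consider a level contained in $F(-g)$, and let $b$ be an unmarked member of it. Then $b\in F(-g^+)$, so $b\in F(-g-g^+)$ by **REINF**, and therefore $g(b)=0$. Thus $g$ is settled.

**General vectors.** Write the deficit vector of $\mathbf R$ in base $\kappa$ as $\sum_i\kappa^ig_i$. There are $O(\log_m(mnM))$ digit vectors $g_i$. Each vanishes on $f_s(\mathbf R)$ and is settled in $O(1)$ steps. Combining them and applying Lemma 1 proves the theorem. $\square$

## C Proof of Theorem 4

Assume $r\ge1$, and scale the basis $s_1,\dots,s_r$ so that all its members have some range $M$. The perturbation below adapts the linear adversary of Peters et al. We also use the zero-pattern bound of Rónyai et al. [2001]: over any field, $h$ polynomials of degree at most $\delta$ in $t$ variables have at most $\binom{h\delta+t}{t}\le(h\delta+1)^t$ patterns of vanishing.

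**Lemma 9.** *Let $t\geq1$. As $\mathbf R$ ranges over the profiles with at most $n$ voters whose outcome has an explanation of length at most $t$, the table $\Phi(\mathbf R)$ takes at most*
$$\big(81\,t^4\,r\,m^2\,16^m\,(m!+|\mathcal P|+3)\,nM\big)^t$$
*values.*

*Proof.* Repeat instances if necessary to obtain a list of exactly $t$. The list mentions at most $3t$ distinct profiles $\mathbf R_1,\mathbf R_2,\dots$. It must mention $\mathbf R$, so let $\mathbf R_1=\mathbf R$.

The *shape* of the list records, for each instance, its type, the indices of its profiles, and its permutation or precedent if it has one. It omits the vector $\mathbf k$ of at most $t$ multipliers in the **HOM** instances. There are at most $((3t)^3(m!+|\mathcal P|+3))^t$ shapes.

Introduce an unknown $y_i\in V$ for each $\mathbf R_i$. Given a scoring map $s'$ vanishing on $Z$, turn the five kinds of instances into the equations
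$$y_j=\sigma y_i,\qquad y_l=y_i+y_j,\qquad y_j=ky_i,\qquad y_i=0,\qquad y_i=s'(\mathbf P).$$
This system has the solution $y_i=s'(\mathbf R_i)$. Its coefficient matrix depends only on the shape and $\mathbf k$.

We claim that every solution $(z_i)$ of the homogeneous system has $z_1=0$. For each $\theta\in\mathbb Q$, a rule that elects $\arg\max(s(\mathbf R_i)+\theta z_i)$ at each $\mathbf R_i$ satisfies all $t$ instances. If $z_1\ne0$, then large positive and large negative $\theta$ give disjoint outcomes at $\mathbf R$. This contradicts the definition of an explanation. So every solution of the system for $s'$ has $y_1=s'(\mathbf R)$.

As coordinates on $V$, use score differences from a fixed alternative. The matrix has at most $tm$ rows and $3tm$ columns, and its entries are affine in $\mathbf k$. Choose a nonsingular square submatrix of maximum size, in one of at most $16^{tm}$ ways, and set the remaining unknowns to zero. Apply Cramer's rule with $s'=s_1,\dots,s_r$. Each of the $r(m-1)$ coordinates of $\Phi(\mathbf R)$ then equals $p_i(\mathbf k)/p_0(\mathbf k)$. These polynomials have degree at most $tm$ and depend only on the shape and the submatrix.

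The coordinates are integers in $[-nM,nM]$. So $\Phi(\mathbf R)$ is determined by which of the polynomials $p_i-jp_0$, for integers $|j|\le nM$, vanish at $\mathbf k$. There are at most $(3rm^2t\,nM)^t$ such patterns. Multiplying the three counts proves the lemma. $\square$

*Proof of Theorem 4(a).* Let $d=r(m-1)$. Every explanation is nonempty, so assume $d\ge2$. In this paragraph, constants may depend on the axiomatization. The tables of single ballots span $V^r$, so profiles with at most $n$ voters have $\Omega(n^d)$ different tables. By Lemma 9, explanations of length at most $d-1$ account for only $O(n^{d-1})$ of them. $\square$

*Proof of Theorem 4(b).* If $n<m^4$, the claimed bound is a constant and holds trivially. Let $n\ge m^4$. For $t\le m$, the count in Lemma 9 is at most $(m^{cm}n)^t$, for an absolute constant $c$. Hence there is an absolute $\varepsilon>0$ such that explanations of length at most $\varepsilon\min\{m,\log_mn\}$ account for at most $n^{m/24}$ score vectors.

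Fix $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of alternatives. A nonconstant score vector separates at least $m-1$ of the $\binom m2$ pairs. By symmetry, a random ballot separates a given pair with probability at least $1/m$. By Chernoff's bound, except with probability $me^{-n/(8m)}$, each fixed pair is separated by at least $n/(2m)$ ballots.

Condition on such a list of ballots. Now swap each fixed pair on each ballot independently with probability $1/2$. This operation preserves the unconditional distribution of the profile. The score differences within the pairs become independent sums of at least $n/(2m)$ nonzero terms with random signs.

A sum of $h$ such terms takes any given value with probability at most $\binom h{\lfloor h/2\rfloor}2^{-h}\le h^{-1/2}$ [Erdős, 1945]. Here this is at most $n^{-1/4}$. So each score vector has conditional probability at most $n^{-m/12}$.

A short explanation therefore exists with probability at most $n^{-m/24}+me^{-n/(8m)}$. This tends to zero uniformly over $2\le m\le n^{1/4}$. $\square$

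## D Details for Prominent Voting Rules

*Proof of Corollary 1.* For Borda, the margin map embeds $U/Z$ into the antisymmetric matrices. These form the module $V\oplus S^{(m-2,1,1)}$, with the second summand absent when $m=2$. It contains $V$ once, and the Borda scoring map vanishes on $Z$, so the rank is one.

For approval and plurality, take $Z=\ker s$. Then $U/Z\cong V$, so again the rank is one. For approval, **CANC** is Fishburn's cancellation axiom.

For plurality, **CANC** and tops-only simulate each other in $O(1)$ steps. A profile $\mathbf R\in Z$ has the same first-place counts as $\rho\mathbf R$, for an $m$-cycle $\rho$, so tops-only and **NEUT** make it a tie. Conversely, two profiles with the same first-place counts differ by a vector of $Z$, and Lemma 1 applies.

In all three cases, faithfulness supplies at most $m^m$ precedents, including one with a unique winner. The map $s$ has range $m$ and is nonzero on at least half of the ballots. Theorems 3 and 4(b) now apply. $\square$

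*Proof of Corollary 2.* Take $Z=\mathbb Q\mathbf u$, so that **CANC** follows from **NEUT**. Write the Borda scoring map as $\sum_iw_is_i$. Let $a$ be a Borda winner and $b$ a Borda loser at $\mathbf R$, and put $q=\Phi(\mathbf R)(a)-\Phi(\mathbf R)(b)$. Then $w\cdot q>0$.

The virtual profile $x=1_{\mathcal A\setminus\{b\}}q$ is fixed by every permutation that fixes $b$. So $b$ has the same margin against every rival. This margin is negative, because the Borda score of $b$ at $x$ lies $w\cdot q$ below all the others. Hence $b$ is a Condorcet loser in the profile $\hat x$ of Lemma 1, and one instance of the axiom gives $b\notin F(x)$.

By Lemma 8(a), $q$ is positive, so $-q$ is negative. By (1) and Lemma 8(c), $b\notin F(\mathbf R)$. When the Borda winner is unique, excluding the other $m-1$ alternatives determines the outcome. $\square$
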